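# The Strength of the Linear Programming Bound for Metric Hub Location in a Star–Star Network

Claude

*Autonomous unpublished manuscript*

We study hub location in a star–star network with arbitrary traffic and assignment costs proportional to a metric distance. We prove that the linear programming bound of Labbé and Yaman is within a factor 26 of the optimum when routing costs are proportional to the distance from the central node and a unit of traffic is no more expensive per unit length on a hub link than on an access link. If hub links are α times more expensive, with α large, the worst-case gap and the best approximation ratio both have order α (the latter unless NP ⊆ BPP). For a common piecewise linear concave link cost per unit length that does not exceed the access costs, we obtain a factor 65, also with a prescribed number of hubs. If hubs need not serve their own nodes, we obtain a factor 14 for arbitrary hub-dependent piecewise linear concave link costs. The upper bounds are achieved in expectation by randomized polynomial-time algorithms, and they extend to modular link capacities with a further factor 2.

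**Keywords:** hub location; star–star network; integrality gap; approximation algorithm; economies of scale; Gomory–Hu tree

## 1. INTRODUCTION

In a star–star network, some terminals receive hubs, every other terminal is attached to one hub, and every hub is attached to a central node 0. Two terminals with the same hub communicate through that hub. All other traffic passes through node 0. So the load on the link of a hub is the traffic between its terminals and the remaining ones.

Labbé and Yaman [14] minimize the total cost of location, assignment and routing in such a network. They call this problem UHLP-S. They give two formulations and a Lagrangian relaxation, prove that the three give the same lower bound, and ask how strong this bound is. The constraints define facets, and the observed gaps are almost always zero. Neither fact bounds the gap on other instances.

UHLP-S is itself a substitute for a network design problem in which capacity is bought on the hub links. Link costs are then concave or stepwise functions of the load. Yaman [19] studies such a problem with modular capacities and a prescribed number of hubs. We give worst-case guarantees for both problems.

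Guarantees are known when the hubs are given. The problem is then a case of metric labeling, introduced by Kleinberg and Tardos [12], who obtain a factor 2 for equal routing costs. Kuroki and Matsui [13] obtain a factor 5.281 for arbitrary stars. These roundings may use every hub in the support of the fractional solution, so they do not control location costs.

Iwasa et al. [10] and Benedito and Pedrosa [3] give constant ratios for fully interconnected hubs, with and without given locations, respectively. There, the triangle inequality bounds the route between two hubs by the route through the terminals. In a star, two neighboring hubs communicate through a central node that may be very far from both.

Chekuri and Ene [5] give a logarithmic ratio for a labeling problem that includes location costs and equal routing costs. Abbasi et al. [1] give an O(log log n) ratio for metric facility location with a monotone submodular opening cost (see also Ref. [6]). The load of a hub link is submodular but not monotone. An et al. [2] combine facility location with a uniform switching cost in a different, dynamic model.

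To our knowledge, no constant guarantee was known for star–star networks in which the hubs have to be located. We prove three results for metric assignment costs and arbitrary traffic.

1. If hubs are placed at sites that are distinct objects from the terminals, the gap is at most 14 for arbitrary piecewise linear concave link costs.
2. In the model of Ref. [14], a terminal that receives a hub must be served by it. If links are priced by length and hub links are no more expensive than access links, the gap is at most 26 for linear costs and 65 for concave costs.
3. The second result needs its price condition. If hub links are α times more expensive, the gap can be Ω(α), and approximation within some factor Ω(α) is NP-hard, even on a line.

So the requirement that a hub serve its own node changes the problem substantially. Without it, the factor 14 holds for every α.

Two ideas drive the upper bounds. First, we split the fractional assignment of each terminal at a random routing price. The expensive part decides which terminals stay together, and the cheap part pays for their hub. Second, the cost of separating open hubs from each other is bounded by a convex function on a laminar family, and the linear programming (LP) relaxation pays for this function.

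Several tools come from earlier work. We use the correlated sampling of Ref. [12], random price classes as in Ref. [13], a version with priorities of the primal–dual algorithm of Jain and Vazirani [11], and the dependent rounding of Charikar and Li [4]. We also use Gomory–Hu trees [7], as Saran and Vazirani [16] do for k-cuts, and the uncrossing of Svitkina and Tardos [18].

The paper is organized as follows. Section 2 gives the formulations and states the results. Sections 3 and 4 prove the upper bounds. Section 5 discusses their limits. The lower bounds and two known facility location results are proved in the appendices.

## 2. FORMULATIONS

Let $I$ be the set of $n$ terminals. Let $T_{im}=T_{mi}\ge0$ be the traffic between $i$ and $m$, with $T_{ii}=0$, and let $W_i=\sum_mT_{im}$. For $S\subseteq I$, define $T(S)=\sum_{i\in S,\,m\notin S}T_{im}$. Checking one pair of terminals at a time gives

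$$\max\{T(S\cup S'),\,T(S\cap S'),\,T(S\setminus S')\}\le T(S)+T(S'),\tag{1}$$

$$T(S\setminus S')+T(S'\setminus S)\le T(S)+T(S').\tag{2}$$

Assigning terminal $i$ to a hub at $j$ costs $a_id(i,j)$, where $a_i>0$ and $d$ is a metric. Distinct nodes may be at distance zero.

A *tariff* is a function $z\mapsto\min_t(F_t+B_tz)$ on $z\ge0$, given by a finite list of nonnegative pairs $(F_t,B_t)$. A tariff is nondecreasing. It is also subadditive: of the two pieces that are optimal for $z$ and $z'$, use the one with the smaller slope for $z+z'$.

In the *network design problem with hubs at sites* (NDS), we are given a set $J$ of sites in the metric space. Site $j$ has a tariff $\Phi_j(z)=\min_t(F_{jt}+B_{jt}z)$, which includes its location cost. We partition $I$ into possibly empty sets $Q_j$, $j\in J$, so as to minimize

$$\sum_{j:\,Q_j\ne\emptyset}\Big(\Phi_j(T(Q_j))+\sum_{i\in Q_j}a_id(i,j)\Big).$$

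We call a pair $k=(j,t)$ an *option* and place it at the position of $j$. The LP relaxation is:

**LPS**

$$\min\ \sum_kF_ky_k+\sum_{i,k}a_id(i,k)x_{ik}+\sum_kB_k\sum_{i<m}T_{im}|x_{ik}-x_{mk}|$$

$$\text{s.t.}\quad\sum_kx_{ik}=1\quad\forall i,\qquad 0\le x_{ik}\le y_k\quad\forall i,k.$$

**Theorem 1.** *From any feasible solution of LPS with value $V$, a randomized polynomial-time algorithm computes a solution of NDS with expected cost at most $14V$.*

In the *network design problem with hubs at terminals* (NDT), node $j\in I$ has a location cost $f_j\ge0$ and a link of length $\ell_j\ge0$. We assume that

$$|\ell_i-\ell_j|\le d(i,j)\quad\forall i,j\in I.\tag{3}$$

The main example is $\ell_j=d(j,0)$. The cost per unit length is a common tariff $\psi(z)=\min_t(g_t+s_tz)$. Integers $1\le p\le p'\le n$ are also given. We choose $H\subseteq I$ with $p\le|H|\le p'$, and a partition $(Q_j)_{j\in H}$ of $I$ **with $j\in Q_j$**, so as to minimize

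$$\sum_{j\in H}\Big(f_j+\ell_j\psi(T(Q_j))+\sum_{i\in Q_j}a_id(i,j)\Big).\tag{4}$$

The relaxation **LPT** is LPS with $J=I$, $F_{jt}=f_j+\ell_jg_t$, $B_{jt}=\ell_js_t$ and the additional constraints

$$y_{jt}=x_{j,(j,t)}\quad\forall j,t,\qquad p\le\sum_ky_k\le p'.$$

If $\psi(z)=sz$, $p=1$ and $p'=n$, then NDT is UHLP-S with $C_{ij}=a_id(i,j)$ for $i\neq j$, $C_{jj}=f_j$ and $B_j=s\ell_j$. In this case, LPT is the LP relaxation of formulation *UHLP-S1* of Ref. [14].

The relative price of hub links is measured by

$$\alpha=\max\Big\{1,\ \max_{i\in I}\frac{\psi(W_i)}{a_i}\Big\}.$$

Thus $\alpha=1$ if carrying the traffic of a terminal is no more expensive, per unit length, on a hub link than on its access link.

**Theorem 2.** *From any feasible solution of LPT with value $V$, a randomized polynomial-time algorithm computes a solution of NDT with expected cost at most $65\alpha V$. If $\psi$ consists of a single piece $sz$, the bound is $26\alpha V$.*

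The usual cost structure in hub location has $\alpha=1$.

**Corollary 1.** *Let $O_i$ and $D_i$ be the traffic sent and received by $i$. Consider UHLP-S with $C_{jj}\ge0$, $C_{ij}=(\chi O_i+\delta D_i)d(i,j)$ for $i\ne j$, and $B_j=\beta d(j,0)$, where $0<\beta\le\min\{\chi,\delta\}$. Its optimal value is at most 26 times the LP bound of Ref. [14].*

Theorem 2 also covers equal routing costs $B_j=B$, the case related to the satellite networks of Ref. [9], with arbitrary weights $a_i$. Take all $\ell_j$ equal to a large number $\ell$ and $s=B/\ell$. Then $\alpha=1$.

Next, suppose that capacity is bought in modules. A module of type $t$ has capacity $U_t>0$ and cost $c_t\ge0$. Let $\psi^*(z)$ be the least cost of modules with total capacity at least $z$.

**Corollary 2.** *With modular link costs, NDS has a randomized 28-approximation, even if the module types depend on the site. NDT with $\psi^*$ in place of $\psi$ has a randomized 130-approximation if $a_i\ge\psi^*(W_i)$ for all $i$.*

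**Proof.** Let $\hat\psi(z)=\min_tc_t(1+z/U_t)$ for $z>0$. Buying $\lceil z/U_t\rceil$ modules of the minimizing type costs at most $\hat\psi(z)$. Conversely, in an optimal purchase, take the type used with the least ratio $c_t/U_t$. Both $c_t$ and $c_tz/U_t$ are at most $\psi^*(z)$. So $\psi^*\le\hat\psi\le2\psi^*$.

Every positive load is at least the smallest positive $T_{im}$. Hence we can add a steep piece through the origin that gives $\hat\psi(0)=0$ and changes no other relevant value. Apply Theorems 1 and 2 with the link tariff $\hat\psi/2$. ∎

The dependence on $\alpha$ in Theorem 2 has the right order. The following theorem is proved in Appendix A.

**Theorem 3.** *Let $\alpha\ge1$ be rational. Consider instances of UHLP-S on a line with $C_{jj}\ge0$, $C_{ij}=W_id(i,j)$ for $i\ne j$, and $B_j=\alpha d(j,0)$.*

*(a) There is an instance with 24 terminals whose optimal value is at least $\alpha/16$ times the LP bound.*

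*(b) For $\alpha>72$, approximation within any factor smaller than $\alpha/72$ is NP-hard. This holds whether $\alpha$ is fixed or part of the input.*

## 3. HUBS AT SITES

Fix a feasible solution $(x,y)$ of LPS. Write $x_i(K)=\sum_{k\in K}x_{ik}$ for a set $K$ of options, and define

$$r_i=\sum_kd(i,k)x_{ik},\qquad R=\sum_ia_ir_i,\qquad F=\sum_kF_ky_k.$$

We need the following result on facility location with priorities (see Refs. [11, 15]). A proof is given in Appendix B.

**Proposition 1.** *Order the options linearly, and let each $\Lambda_i$ be an initial segment of this order. Suppose that $0\le\tilde x_{ik}\le\tilde y_k$ and $\sum_{k\in\Lambda_i}\tilde x_{ik}=1$ for all $i$ and $k$. In polynomial time, one can find a set $G$ of options that meets every $\Lambda_i$ and satisfies*

$$\sum_{k\in G}F_k+\sum_ia_id(i,G\cap\Lambda_i)\le3\Big(\sum_kF_k\tilde y_k+\sum_i\sum_{k\in\Lambda_i}a_id(i,k)\tilde x_{ik}\Big).$$

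Rounding the cheap part of $x_i$ alone does not work. Two terminals can differ on options with $B_k=0$ at no LP routing cost, and this difference could send them to different expensive hubs. Algorithm 1 therefore forms the groups from the expensive part.

**Algorithm 1** Rounding LPS

1. Draw $\theta$ uniformly from $[0,1)$. Let $\hat B_k$ be the smallest number $2^{\theta+z}\ge B_k$ with $z\in\mathbb Z$. If $B_k=0$, let $\hat B_k=0$.
2. Draw $u$ uniformly from $[1/10,9/10]$. The *level* $b_i$ of terminal $i$ is the least $b$ with $x_i(\{k:\hat B_k\le b\})\ge u$. Define
$$\Lambda_i=\{k:\hat B_k\le b_i\},\qquad E_i=\{k:\hat B_k\ge b_i\}.$$
3. Repeatedly draw an option $k$ and a number $\xi\in[0,1]$, uniformly and independently. The *pointer* $P_i$ is the option of the first draw with $k\in E_i$ and $\xi<x_{ik}$. All terminals use the same draws.
4. Order the options by $\hat B_k$. Apply Proposition 1 with $\tilde y=y/u$ and $\tilde x_{ik}=x_{ik}/x_i(\Lambda_i)$ for $k\in\Lambda_i$ (zero otherwise), and obtain $G$.
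5. Assign $i$ to the option $\sigma_i\in G\cap\Lambda_i$ that is closest to $P_i$. Break ties by a fixed order.

By the definition of $b_i$,

$$x_i(\Lambda_i)\ge u,\qquad x_i(E_i)\ge1-u.\tag{5}$$

So Step 4 is valid, and Step 3 takes polynomial expected time. Moreover, $\mathbb E\hat B_k=B_k/\ln2$. For two terminals $i$ and $m$, let

$$\hat\Delta_{im}=\sum_k\hat B_k|x_{ik}-x_{mk}|.$$

**Lemma 1.** *Fix $\theta$, and regard the levels as functions of $u\in(0,1)$. Then*

$$\int_0^1(b_i+b_m)\,\mathbf 1[b_i\ne b_m]\,du\le3\hat\Delta_{im}.$$

**Proof.** If two levels differ, the larger is at least twice the smaller. So $b_i+b_m\le3|b_i-b_m|$. For $s\ge0$, let $K_s=\{k:\hat B_k>s\}$. We have $b_i>s$ exactly when $u>1-x_i(K_s)$. Hence

$$\int_0^1|b_i-b_m|\,du=\int_0^\infty|x_i(K_s)-x_m(K_s)|\,ds\le\hat\Delta_{im}.\qquad∎$$

**Lemma 2** (Ref. [12]). *Fix the levels. Then $\Pr(P_i=k)=x_{ik}/x_i(E_i)$ for $k\in E_i$. If $E_i=E_m=E$, then*

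$$\Pr(P_i\ne P_m)\le\frac{\sum_{k\in E}|x_{ik}-x_{mk}|}{x_i(E)}.$$

**Proof.** A draw with option $k\in E_i$ is accepted by $i$ with probability $x_{ik}$, which gives the first claim. Now consider the first draw accepted by $i$ or $m$. The pointers agree if both accept it. Only one of them accepts it with probability $\sum_{E}|x_{ik}-x_{mk}|/\sum_E\max\{x_{ik},x_{mk}\}$. ∎

**Proof of Theorem 1.** Let $\kappa=\mathbb E[1/u]=\mathbb E[1/(1-u)]=\frac54\ln9<2.75$.

We first bound the fixed and assignment costs. By the choice of $\sigma_i$,

$$d(i,\sigma_i)\le d(i,P_i)+d(P_i,G\cap\Lambda_i)\le2d(i,P_i)+d(i,G\cap\Lambda_i).$$

Given $\theta$ and $u$, Lemma 2 and (5) give $\mathbb E\,d(i,P_i)\le r_i/(1-u)$. Proposition 1 and (5) give

$$\sum_{k\in G}F_k+\sum_ia_id(i,G\cap\Lambda_i)\le\frac{3(F+R)}u.$$

So the expected fixed and assignment costs total at most $3\kappa F+5\kappa R\le14(F+R)$.

We now bound the routing cost. The option $\sigma_i$ depends only on $G$ and the pair $(b_i,P_i)$, and $B_{\sigma_i}\le b_i$. So a unit of traffic between $i$ and $m$ costs nothing if $(b_i,P_i)=(b_m,P_m)$, and at most $b_i+b_m$ otherwise.

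Fix $\theta$. By Lemma 1, the case $b_i\ne b_m$ contributes at most $\frac{15}4\hat\Delta_{im}$ in expectation. If $b_i=b_m=b$, every option in $E_i$ has $\hat B_k\ge b$. Then Lemma 2 and (5) give

$$2b\Pr(P_i\ne P_m)\le\frac{2\hat\Delta_{im}}{1-u}.$$

Averaging over $u$ and $\theta$, the expected cost of a unit of traffic is at most

$$\frac{15/4+2\kappa}{\ln2}\sum_kB_k|x_{ik}-x_{mk}|\le14\sum_kB_k|x_{ik}-x_{mk}|.$$

Finally, if several options are used at one site, we merge their sets of terminals. By (1) and the subadditivity of $\Phi_j$, this does not increase the cost. ∎

Without fixed costs, the same lemmas give a simple form of the rounding of Kuroki and Matsui [13]. Its constant is weaker than theirs but is sufficient for Section 4.

**Proposition 2.** *One can sample an assignment $\sigma$ with $\Pr(\sigma_i=k)=x_{ik}$ whose expected routing cost is at most $7.3$ times the last term of the objective function of LPS.*

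**Proof.** Run Steps 1–3 with $u$ uniform on $(0,1)$ and $E_i=\{k:\hat B_k=b_i\}$. Set $\sigma_i=P_i$. Fix $\theta$. A level $b$ with option set $E$ is chosen by $i$ with probability $x_i(E)$. So the marginals are correct by Lemma 2.

Different levels contribute at most $3\hat\Delta_{im}$ per unit of traffic. Both terminals choose level $b$ with probability at most $x_i(E)$, so this level contributes at most $2b\sum_{k\in E}|x_{ik}-x_{mk}|$. The total is at most $5\hat\Delta_{im}$, and $5/\ln2<7.3$. ∎

## 4. HUBS AT TERMINALS

Replacing $\psi$ by $\psi/\alpha$ does not increase the value of a solution of LPT, and it reduces the cost (4) by a factor at most $\alpha$. So we assume throughout this section that

$$\psi(W_i)\le a_i\quad\forall i\in I.\tag{6}$$

Fix a feasible solution of LPT. We write $x_{ij}=\sum_tx_{i,(j,t)}$ and $y_j=\sum_ty_{jt}=x_{jj}$. Its value is $V=O+R+L$, where

$$O=\sum_jf_jy_j,\qquad r_i=\sum_jd(i,j)x_{ij},\qquad R=\sum_ia_ir_i,$$

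and $L$ is the link cost, that is, the sum of the terms that contain $g_t$ or $s_t$.

For each $j$, define a measure $\nu_j$ on the subsets of $I$. It is the sum over $t$ of the images of the Lebesgue measure on $[0,y_{jt})$ under the map $\xi\mapsto\{i:x_{i,(j,t)}>\xi\}$. Every set in its support contains $j$, its total mass is $y_j$, and

$$\nu_j\{A:i\in A\}=x_{ij},\qquad\sum_j\ell_j\int\psi(T(A))\,d\nu_j(A)\le L.\tag{7}$$

To see the inequality, bound $\psi$ by its piece $t$ on the sets of type $t$. These sets separate $i$ from $m$ with measure $|x_{i,(j,t)}-x_{m,(j,t)}|$.

We select hubs with the rounding of Charikar and Li [4], in the following form. A proof is given in Appendix B.

**Proposition 3.** *Given a laminar family $\mathcal L$ on $I$, one can sample in polynomial time a set $H\subseteq I$ such that:*

*(i) $\Pr(j\in H)=y_j$ for all $j$;*

*(ii) $\lfloor y(K)\rfloor\le|H\cap K|\le\lceil y(K)\rceil$ for all $K\in\mathcal L$;*

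*(iii) $\mathbb E\,d(i,H)\le9r_i$ for all $i$.*

The difficulty is that two selected hubs may exchange a large amount of traffic. As each must serve its own node, they have to be separated by a cut. We choose $\mathcal L$ so that the LP pays for these cuts.

Draw $\theta$ uniformly from $[0,1)$. Nodes with positive length and the same value of $\lfloor\theta+\ln\ell_j\rfloor$ form a *band*. The nodes of length zero form one more band. Lengths in a band differ by a factor at most $e$. Moreover,

$$\ell_j\Pr(i\text{ and }j\text{ are in different bands})\le\frac e{e-1}\,|\ell_i-\ell_j|\le1.6\,d(i,j).\tag{8}$$

Indeed, for $\ell_j>0$ and $\rho=\ell_i/\ell_j$, the probability is at most $\min\{1,|\ln\rho|\}\le\frac e{e-1}|\rho-1|$.

For $i\ne m$, let $\lambda(i,m)=\min\{T(S):i\in S,\ m\notin S\}$. For distinct nodes, we have $\lambda(i,m)\ge\min\{\lambda(i,v),\lambda(v,m)\}$. So for each $\tau\ge0$, the relation

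$$i=m\quad\text{or}\quad\psi(\lambda(i,m))>\tau$$

is an equivalence relation. Let $\mathcal K(Z,\tau)$ be the partition that it induces on band $Z$. This partition becomes finer as $\tau$ grows. Hence the parts of all these partitions, together with $I$, form a laminar family $\mathcal L$. It can be computed from the values $\lambda(i,m)$.

**Lemma 3.** *For every band $Z$,*

$$\int_0^\infty\sum_{K\in\mathcal K(Z,\tau)}(y(K)-1)^+\,d\tau\le\sum_{j\in Z}\int\psi(T(A))\,d\nu_j(A).$$

**Proof.** Let $K\in\mathcal K(Z,\tau)$ and fix $i\in K$. By (7),

$$\sum_{j\in K}\nu_j\{A:i\notin A\}=\sum_{j\in K}(y_j-x_{ij})\ge(y(K)-1)^+.$$

A set $A$ counted on the left contains $j$ but not $i$. So $\psi(T(A))\ge\psi(\lambda(i,j))>\tau$. Summing over $K$ gives

$$\sum_{K\in\mathcal K(Z,\tau)}(y(K)-1)^+\le\sum_{j\in Z}\nu_j\{A:\psi(T(A))>\tau\}.$$

Now integrate over $\tau$. ∎

We use the theorem of Gomory and Hu [7] in the following form (see also Ref. [17, Section 15.4]). For every nonempty $H'\subseteq I$, one can compute in polynomial time a tree on $H'$ and, for each tree edge $jl$, a minimum cut between $j$ and $l$ in the traffic graph. This cut splits $H'$ in the same way as deleting $jl$ splits the tree.

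**Algorithm 2** Hubs and private sets

1. Draw the bands and compute $\mathcal L$. Sample $H$ by Proposition 3.
2. For each band $Z$ that meets $H$, compute a Gomory–Hu tree on $H\cap Z$.
3. For each $j\in H$, independently draw $A_j$ from $\nu_j/y_j$.
4. Let $S_j$ be the intersection of $A_j$, the band of $j$, and the sides containing $j$ of the cuts of all tree edges incident to $j$.
5. If $T(S_j)>W_j$, replace $S_j$ by $\{j\}$.

Define the assignment cost and the link cost of the private sets $S_j$:

$$\Pi=\sum_{j\in H}\sum_{i\in S_j}a_id(i,j),\qquad\Gamma=\sum_{j\in H}\ell_j\psi(T(S_j)).$$

**Proposition 4.** *For every $j\in H$, we have $S_j\cap H=\{j\}$ and $T(S_j)\le W_j$. Moreover,*

$$\mathbb E\,\Pi\le R,\qquad\mathbb E\,\Gamma\le1.6R+(1+2e)L.$$

**Proof.** All sets intersected in Step 4 contain $j$. Hubs of other bands are excluded by the band. Another hub of the same band is excluded by the first edge of the tree path from $j$ to it. Step 5 ensures $T(S_j)\le W_j$, and it increases neither $\Pi$ nor $\Gamma$.

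Given the bands, $j$ is a hub with probability $y_j$. As $S_j\subseteq A_j$, (7) gives $\mathbb E\,\Pi\le R$.

Let $Z$ be the band of $j$. By (1), (6) and subadditivity,

$$\psi(T(S_j))\le\psi(T(A_j))+\sum_{i\in A_j\setminus Z}a_i+\sum_{\text{tree edges }jl}\psi(\lambda(j,l)).$$

Multiply by $\ell_j$, sum over $j\in H$ and take expectations. The first term gives at most $L$ by (7). The second gives at most $1.6\sum_{i,j}a_id(i,j)x_{ij}=1.6R$ by (7) and (8).

For the third term, fix the bands and consider the tree on $H\cap Z$. An edge $jl$ with $\psi(\lambda(j,l))>\tau$ has both ends in one part $K\in\mathcal K(Z,\tau)$. At most $(|H\cap K|-1)^+$ tree edges lie inside $K$. So

$$\sum_{\text{tree edges }jl}\psi(\lambda(j,l))\le\int_0^\infty\sum_{K\in\mathcal K(Z,\tau)}(|H\cap K|-1)^+\,d\tau.$$

The function $z\mapsto(z-1)^+$ is linear between consecutive integers. Hence (i) and (ii) of Proposition 3 give

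$$\mathbb E(|H\cap K|-1)^+=(y(K)-1)^+.$$

Each tree edge is counted at its two ends, with a weight at most the largest length in $Z$. This length is at most $e\ell_j$ for every $j\in Z$. By Lemma 3 and (7), the third term gives at most $2eL$. ∎

The private sets allow us to move an arbitrary clustering to the hubs of $H$.

**Proposition 5.** *Let $(Q_j)_{j\in I}$ be a partition of $I$ into possibly empty sets, not necessarily with $j\in Q_j$. Define*

$$R'=\sum_j\sum_{i\in Q_j}a_id(i,j),\qquad L'=\sum_{j:\,Q_j\ne\emptyset}\ell_j\psi(T(Q_j)),\qquad D=\sum_ia_id(i,H).$$

*In polynomial time, one can compute a solution of NDT with hub set $H$ and cost at most*

$$\sum_{j\in H}f_j+\Pi+2\Gamma+3R'+L'+2D.$$

**Proof.** Let $\pi(j)$ be a hub closest to $j$. For $i\in Q_j$,

$$d(j,\pi(j))\le d(i,j)+d(i,H),\qquad d(i,\pi(j))\le2d(i,j)+d(i,H).\tag{9}$$

For $j\in I$ and $h\in H$, define

$$Q_j^-=Q_j\setminus\bigcup_{l\in H\cap Q_j}S_l,\qquad Y_h=S_h\cup\bigcup_{j:\,\pi(j)=h}Q_j^-.$$

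The sets $Y_h$ cover $I$. No set $Q_j^-$ contains a hub, so $Y_h\cap H=\{h\}$.

We first evaluate (4) on this cover. By (1) and subadditivity, its link cost is at most

$$\Gamma+\sum_{j:\,Q_j\ne\emptyset}\ell_{\pi(j)}\psi(T(Q_j))+\sum_j\sum_{l\in H\cap Q_j}\ell_{\pi(j)}\psi(T(S_l)).\tag{10}$$

For nonempty $Q_j$, (6) gives $\psi(T(Q_j))\le\sum_{i\in Q_j}a_i$. So by (3) and (9), the second term of (10) is at most $L'+R'+D$.

As $\psi(T(S_l))\le\psi(W_l)\le a_l$, (3) shows that the third term is at most

$$\Gamma+\sum_j\sum_{l\in H\cap Q_j}a_ld(l,\pi(j)).\tag{11}$$

The assignment cost of the cover is at most

$$\Pi+\sum_j\sum_{i\in Q_j\setminus H}a_id(i,\pi(j)).\tag{12}$$

By (9), the double sums in (11) and (12) add up to at most $2R'+D$. So the cover satisfies the claimed bound.

It remains to remove overlaps. Suppose that $Y_h\cap Y_l\ne\emptyset$ for $h\ne l$. By (2), either $T(Y_h\setminus Y_l)\le T(Y_h)$ or $T(Y_l\setminus Y_h)\le T(Y_l)$. Remove the intersection from a set whose load does not increase. The sets still cover $I$, and no cost increases. No hub is removed, since each hub lies in exactly one set. The total size of the sets decreases, so we obtain a partition after at most $n^2$ steps. ∎

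**Proof of Theorem 2.** Run Algorithm 2. As $I\in\mathcal L$, we have $p\le|H|\le p'$. By Proposition 3, the expected location cost is $O$, and $\mathbb E\,D\le9R$. By Propositions 4 and 5, any random partition $(Q_j)$ leads to a solution with expected cost at most

$$O+22.2R+12.9L+\mathbb E(3R'+L').$$

Consider the instance of NDS with sites $I$, tariffs $\ell_j\psi$ and weights $3a_i$. Our fractional solution is feasible for its relaxation and has value $3R+L$. Theorem 1 gives a partition with $\mathbb E(3R'+L')\le14(3R+L)$. The expected cost is then at most

$$O+64.2R+26.9L\le65V.$$

If $\psi$ has a single piece $sz$, we use Proposition 2 instead. Then $\mathbb E\,R'=R$ and $\mathbb E\,L'\le7.3L$, and the expected cost is at most

$$O+25.2R+20.2L\le26V.\qquad∎$$

## 5. LIMITS OF THE RESULTS

In Theorem 3, $\alpha$ may be exponential in the number of terminals. So UHLP-S has no approximation algorithm with a ratio polynomial in $n$ unless P = NP, even for nodes on a line. The same instances have a 14-approximation if hubs need not serve their own nodes.

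Theorem 1 depends on the hub network being a star. With one more level, the problem contains set cover, as the following construction shows.

Create a regional node for each set, joined to node 0 by a link of unit routing cost. Each site is joined to one regional node by a free link. Take a main point and one point for each element, at pairwise distance 1. At the main point, place a site of cost 1 for every region. At the point of an element, place a free site for every region whose set contains the element. Each element has two terminals, one at its own point and one at the main point. Their weights and their mutual traffic are very large. To avoid these large costs, both terminals must use sites at their own points and in the same region. So the sites opened at the main point form a set cover, and every set cover gives a solution of the same cost.

We do not claim that the constants 14, 26 and 65 are best possible. They are worst-case guarantees, and they do not explain why the gap is usually zero in the experiments of Ref. [14].

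## APPENDIX A: PROOF OF THEOREM 3

Consider a CNF formula with $q$ clauses and $N$ literal occurrences, in which both literals of every variable occur. Place node 0 at the origin. Give the clauses equally spaced points in $(1,2]$, and the variables equally spaced points in $(3\alpha,4\alpha]$. Let $\varepsilon$ be the least distance between two of these points, and let $M=3\alpha^2q$. There are three kinds of terminals.

- Each literal has a *blocker* at the point of its variable, with location cost 0.
- Each occurrence of a literal has an *occurrence node* at the point of its clause, with location cost 0. It exchanges one unit of traffic with the blocker of that literal.
- Each clause or variable point has two *guards*, with location cost $M$. They exchange $M/\varepsilon$ units of traffic with each other.

A literal with $g$ occurrences can be served in two modes.

In the *false mode*, its blocker is a hub and serves all its occurrence nodes. This costs at most $4\alpha g$.

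In the *true mode*, all its occurrence nodes are hubs, and one of them serves the blocker. The assignment costs at most $4\alpha g$. Each of the $g$ units of traffic has routing cost at most $4\alpha$. So this mode costs at most $8\alpha g$.

If the formula is satisfiable, choose the modes according to a satisfying assignment. Then every point has a hub, which serves its two guards at no cost. The total cost is at most $8\alpha N$.

Conversely, suppose that every truth assignment violates at least $v$ clauses. We claim that every solution costs at least $3\alpha^2v$. If a guard is a hub or is served from another point, the cost is at least $M\ge3\alpha^2v$. Otherwise, every variable point has a blocker that is a hub, and every clause point has an occurrence node that is a hub.

For each variable, choose such a blocker and make its literal false. In each violated clause, an occurrence node that is a hub exchanges a unit of traffic with a blocker that is also a hub. Both serve their own nodes. So this unit uses the link of the blocker and costs at least $3\alpha^2$. Different clauses give different units, which proves the claim.

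*(a)* Take the four clauses with two literals on two variables. Here $v=1$, $N=8$, and there are 24 terminals. For each literal, average the assignment vectors of its two modes. Then each point has two nodes with $y_j=1/2$, and we split both guards equally between them. This solution is feasible for the LP. By convexity, its value is at most $6\alpha N=48\alpha$. The optimal value is at least $3\alpha^2$.

*(b)* By Håstad [8], it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least $q/9$ clauses. Repeatedly deleting the clauses that contain a pure literal preserves both cases. So we may assume that both literals of every variable occur. As $N\le3q$, the optimal value is at most $24\alpha q$ in the first case and at least $\alpha^2q/3$ in the second. ∎

## APPENDIX B: FACILITY LOCATION RESULTS

The two proofs below follow Refs. [11] and [4], respectively. We include them because we need these precise forms.

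**Proof of Proposition 1.** We construct numbers $v_i\ge0$ that satisfy

$$\sum_{i:\,k\in\Lambda_i}a_i(v_i-d(i,k))^+\le F_k\quad\forall k.\tag{13}$$

For any such numbers,

$$\sum_ia_iv_i\le\sum_i\sum_{k\in\Lambda_i}a_i\tilde x_{ik}\big(d(i,k)+(v_i-d(i,k))^+\big)\le\sum_i\sum_{k\in\Lambda_i}a_id(i,k)\tilde x_{ik}+\sum_kF_k\tilde y_k.$$

So it is enough to find $G$ with cost at most $3\sum_ia_iv_i$.

Raise all $v_i$ from zero at unit speed. Option $k$ becomes *tight* at the first time $t_k$ at which (13) holds with equality. Stop raising $v_i$ as soon as some tight $k\in\Lambda_i$ has $d(i,k)\le v_i$, and call this $k$ the *witness* of $i$. This rule preserves (13). Every terminal eventually stops, since $a_i>0$.

Say that $i$ *contributes* to $k$ if $k\in\Lambda_i$ and finally $v_i>d(i,k)$. If $i$ contributes to a tight option $k$, then $v_i\le t_k$ by the stopping rule. If $k$ is the witness of $i$, then $t_k\le v_i$.

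Scan the tight options in the given order. Add $k$ to $G$ unless some terminal contributes both to $k$ and to an option already in $G$. Each terminal then contributes to at most one option of $G$. The fixed costs of $G$, together with the assignment costs of these contributors, are exactly covered by the amounts $a_iv_i$ of the contributors.

Let $i$ be any other terminal, with witness $k$. If $k\in G$, then $d(i,G\cap\Lambda_i)\le v_i$. Otherwise, some terminal $m$ contributes to $k$ and to an earlier option $k'\in G$. As $\Lambda_i$ is an initial segment, $k'\in\Lambda_i$. Moreover,

$$d(i,k')\le v_i+2v_m\le v_i+2t_k\le3v_i.\qquad∎$$

**Proof of Proposition 3.** Scan the terminals by nondecreasing $r_i$. Make $i$ a *leader* unless an earlier leader is within distance $4r_i$. For a leader $i$, let $\rho_i$ be half the distance to the nearest other leader, or $\infty$ if there is none. Then $\rho_i>2r_i$. The balls $N_i=\{j:d(i,j)<\rho_i\}$ are disjoint, and Markov's inequality gives $\sum_{j\in N_i}x_{ij}>1/2$.

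Split each node $j$ into an inner and an outer copy. The inner copy has mass $x_{ij}$ if $j\in N_i$ for a leader $i$, and mass zero otherwise. The outer copy has the rest of $y_j$. The *bundle* of $i$ consists of the inner copies of the nodes of $N_i$. Its mass lies in $(1/2,1]$. Repeatedly match a closest pair of unmatched leaders, until at most one leader is left.

We define two laminar families on the copies. The first contains the set of copies of each node and of each $K\in\mathcal L$. The second contains the bundles and the unions of the bundles of matched pairs.

Consider the vectors in the unit cube whose sum on each of these sets lies between the floor and the ceiling of its mass. The incidence matrix of the union of two laminar families is totally unimodular (see Ref. [17]). So these vectors form an integral polytope. Write the mass vector as a convex combination of vertices in polynomial time, and sample a vertex. Let $H$ be the set of nodes with a selected copy. As $y_j\le1$, at most one copy of each node is selected. This proves (i) and (ii).

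At most one copy is selected in each bundle, and at least one in the union of two matched bundles. If there is only one leader $i$, its bundle has mass 1, and $\mathbb E\,d(i,H)\le r_i$.

Otherwise, let $i'$ be a leader closest to the leader $i$. When the first of $i$ and $i'$ is matched, both are still available. So the pair formed at this step has length at most $2\rho_i$. Both of its members are within $4\rho_i$ of $i$, and their balls have radius at most $\rho_i$. Hence $d(i,H)\le5\rho_i$ always holds, and

$$\mathbb E\,d(i,H)\le\sum_{j\in N_i}d(i,j)x_{ij}+5\rho_i\sum_{j\notin N_i}x_{ij}\le5r_i.$$

Every other terminal $m$ is within $4r_m$ of a leader $i$ with $r_i\le r_m$. This proves (iii). ∎
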